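\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Symmetry Breaking in Monotone Stochastic Graphon Games\\ with Identical Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
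\maketitle

\begin{abstract}
We consider graphon games in which all players have the same controlled jump-diffusion dynamics and interact only through a cost depending on their own state and on the normalized law of their neighborhood. The cost is monotone in the classical sense of Lasry and Lions. We ask whether the network alone can make such players behave differently at equilibrium, and call a graphon \emph{rigid} if this never happens in a game with Lipschitz cost and Lipschitz best responses. We prove that a translation-invariant graphon on a torus is rigid if and only if, on every nonzero sublattice, its Fourier transform multiplies some nonzero symmetric L\'evy exponent into a symmetric L\'evy exponent. In particular, convex profiles on the circle are rigid, whereas nonconstant $C^2$ profiles, and all profiles with two linearly independent frequencies, are not. Without translation invariance, connected Green graphons are rigid, and $C^2$ graphons on $[0,1]$ whose normalized rows form an embedded curve are not. Thus $e^{-|u-v|}$ is rigid and $e^{-(u-v)^2}$ is not, although both are positive definite.
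\end{abstract}

\section{Introduction}

Mean field games (MFG) originate in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}; see \cite{CD} for a general account. A basic result of the theory is that a monotone interaction cost gives at most one equilibrium, for any horizon and any strength of interaction, provided that best responses are unique. The role of this proviso is discussed in \cite{GM}. Without monotonicity, multiple and oscillating equilibria occur, see e.g.\ \cite{BF,Cirant}.

Graphons \cite{Lovasz} extend the theory to players who interact on a large dense network. We refer to \cite{PO23,CCGL} for static games and to \cite{CH,LS,ACS} for games in continuous time. Uniqueness in these models is usually obtained in one of two ways. The first is a smallness condition, as in \cite{CH,PO23}; related spectral conditions for finite networks are given in \cite{PO19}. The second is a monotonicity condition on entire profiles of laws, in which the cost and the graphon appear together \cite{LS,ACS}. Conditions of this second type are also used in the recent papers \cite{WX,ACDLSS}. Lacker and Soret \cite{LS} verify such a condition for certain pairwise interactions on positive semidefinite kernels.

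Our starting point is the model with jumps of Amini, Cao and Sulem \cite{ACS}, in which the payoff depends nonlinearly on the \emph{normalized} neighborhood law $\bar\Lambda\mu(u)$. Because of this normalization, if all players have the same dynamics and initial law, then the classical MFG equilibrium is an equilibrium on every graphon. The corresponding fact for kernels of constant degree is \cite[Proposition 3.3]{LS}. This suggests a question which, to our knowledge, has not been considered. \emph{If the cost is monotone in the classical sense, on which graphons is this the only equilibrium?}

In this paper we study this question for games without interaction in the dynamics. We call a graphon rigid if identical players behave identically in every monotone game whose cost and best responses are Lipschitz. Positive definiteness turns out to be far from sufficient, and smoothness of the graphon is an obstruction. Every $C^2$ graphon on $[0,1]$ whose normalized rows form an embedded curve carries a monotone game with a nonsymmetric equilibrium (Theorem~\ref{thm:smooth}). On the other hand, a connected graphon is rigid if its normalized operator is the resolvent of a symmetric Markov semigroup (Theorem~\ref{thm:green}).

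For translation-invariant graphons on tori we give a necessary and sufficient condition, in terms of L\'evy processes on the space of labels (Theorem~\ref{thm:torus}). It shows that rigidity is possible only for profiles that depend on at most one linear form of the label. Our rigidity results allow controlled diffusion and jump coefficients and require no smallness. They do not follow from the monotonicity condition on profiles (Remark~\ref{rem:profile}). Our counterexamples, which depend on the graphon, have additive Brownian noise, a quadratic control cost, and an interaction cost derived from a convex potential.

The proofs compare different labels within one equilibrium. Optimality says that the cost of imitating another label is smallest on the diagonal, after symmetrization. Monotonicity says that the same function, averaged over neighborhoods, is largest there. Markov generators test for such extrema, and a separation argument shows that on tori they detect every obstruction. Testing a monotone nonlinearity against a Markov generator is the idea behind the multipliers of Zames and Falb \cite{ZF} in absolute stability theory, where a converse by duality was obtained by Kharitenko and Scherer \cite{KS}. We also use the convex interpolation theorem of \cite{AM,THG}. The equilibria that we construct on tori resemble the twisted states of coupled oscillators \cite{WSG}.

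Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:games} defines the games and gives a method for building equilibria. Smooth graphons are treated in Section~\ref{sec:smooth}, Green graphons in Section~\ref{sec:green}, and translation-invariant graphons in Section~\ref{sec:torus}. Section~\ref{sec:conclusion} contains concluding remarks.

\section{Graphons and probabilistic framework}\label{sec:setup}

Let $I=[0,1]$. A graphon is a symmetric Borel function $G:I^2\to[0,1]$. As in \cite{ACS}, the degree $\deg(u):=\int_IG(u,v)dv$ is assumed to be bounded away from zero. We set
$$p(u,v):=\frac{G(u,v)}{\deg(u)},\qquad P\phi(u):=\int_Ip(u,v)\phi(v)dv,\qquad \lambda(du):=\deg(u)du .$$
The Markov kernel $P$ is symmetric with respect to $\lambda$. The graphon is \emph{connected} if $\int_{S\times S^c}G>0$ for every Borel set $S$ with Lebesgue measure in $(0,1)$.

Fix a horizon $T>0$ and a state dimension $D\geq1$. A \emph{flow} is a weakly right-continuous map $t\mapsto\rho_t$ from $[0,T]$ to the set $\cP(\RR^D)$ of probability measures. We write $\rho_t(\phi)=\int\phi\,d\rho_t$. For a Borel family of flows $\mu=(\mu_u)_{u\in I}$, the neighborhood flow of label $u$ is
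$$\bar\Lambda\mu(u):=\int_Ip(u,v)\mu_v\,dv .$$

Each label has an initial condition $\xi$, a Brownian motion $W$ and a Poisson random measure $N$ with compensator $\nu(de)dt$, all independent. The law of $\xi$ has a finite second moment, and \emph{neither this law nor $\nu$ depends on the label}. A control is a process $\alpha$ with values in a compact set $A$, predictable for the completed filtration of $(\xi,W,N)$. The state satisfies
\begin{equation}\label{eq:dyn}
dX_t=b(t,X_t,\alpha_t)dt+\sigma(t,X_t,\alpha_t)dW_t+\int\ell(t,X_{t-},e,\alpha_t)\widetilde N(dt,de),\qquad X_0=\xi .
\end{equation}
The coefficients are Borel, Lipschitz in $x$ and of linear growth, uniformly in $(t,a)$, where $\ell$ is measured in $L^2(\nu)$. We denote by $\rho^\alpha$ the flow of laws of $X$.

\begin{remark}
In \cite{ACS}, $b$ and $\sigma$ are integrated against the unnormalized neighborhood measure. If they do not depend on the states of the neighbors, this multiplies them by $\deg(u)$. Hence \eqref{eq:dyn} has the form considered there when the degree is constant, as in Section~\ref{sec:torus}. For a nonconstant degree we omit this factor, since it would make the players different.
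\end{remark}

\section{Monotone graphon games with identical players}\label{sec:games}

The interaction is described by costs $c_t(x,m)$, $t\in[0,T]$, where $c_T$ is the terminal cost. For flows $m$ and $\rho$ we put
$$\langle c(m),\rho\rangle:=\int_0^T\!\!\int c_t(x,m_t)\rho_t(dx)dt+\int c_T(x,m_T)\rho_T(dx),$$
and extend this notation bilinearly to differences. A player facing the flow $m$ maximizes
$$J(m,\alpha):=\EE\Big[\int_0^Tf_0(t,X_t,\alpha_t)dt+g_0(X_T)\Big]-\langle c(m),\rho^\alpha\rangle,$$
where $f_0,g_0$ are Borel with at most quadratic growth in $x$. If $\alpha$ is a maximizer, we call $\rho^\alpha$ a \emph{best response} to $m$. The following assumption is in force throughout. It does not involve the graphon.

\begin{assumption}[Lasry--Lions monotonicity]\label{ass:LL}
The function $(t,x,m)\mapsto c_t(x,m)$ is bounded, Borel, and continuous in $x$. For all $t\in[0,T]$ and $m,m'\in\cP(\RR^D)$,
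$$\int\big(c_t(x,m)-c_t(x,m')\big)(m-m')(dx)\geq0 .$$
\end{assumption}

\begin{definition}[Equilibrium]
An equilibrium is a Borel family of flows $\mu=(\mu_u)_{u\in I}$ such that, for a.e.\ $u$, the flow $\mu_u$ is a best response to $m_u:=\bar\Lambda\mu(u)$. It is \emph{strict} if this best response is unique for a.e.\ $u$, and \emph{symmetric} if $u\mapsto\mu_u$ is a.e.\ constant. Equilibria that agree a.e.\ are identified.
\end{definition}

Since $P1=1$, the symmetric equilibria are exactly the equilibria of the classical MFG.

\begin{lemma}\label{lem:exchange}
If $\rho$ and $\rho'$ are best responses to $m$ and $m'$ respectively, then
$$\langle c(m)-c(m'),\rho-\rho'\rangle\leq0 .$$
If equality holds, then $\rho'$ is also a best response to $m$.
\end{lemma}
\begin{proof}
Let $\alpha,\alpha'$ be the corresponding maximizers. The left-hand side is the sum of the two nonpositive numbers $J(m,\alpha')-J(m,\alpha)$ and $J(m',\alpha)-J(m',\alpha')$.
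\end{proof}

\begin{definition}[Regular games and rigid graphons]\label{def:rigid}
Let $\|\rho-\rho'\|:=\sup_t|\rho_t-\rho_t'|$, where $|\cdot|$ is either the total variation norm or the bounded Lipschitz norm. A game is \emph{regular} if, for one of these choices, there is a constant $L$ such that
\begin{itemize}
\item[(i)] $|\langle c(m)-c(m'),\rho-\rho'\rangle|\leq L\|m-m'\|\,\|\rho-\rho'\|$ for all flows $m,m',\rho,\rho'$;
\item[(ii)] $\|\rho-\rho'\|\leq L\|m-m'\|$ whenever $\rho,\rho'$ are best responses to $m,m'$.
\end{itemize}
A graphon is \emph{rigid} if all equilibria of all regular games on it, in any state dimension, are symmetric.
\end{definition}

No bound on $L$ is required. All equilibria of a regular game are strict. By Lemma~\ref{lem:exchange} and Assumption~\ref{ass:LL}, at most one of them is symmetric; this is the Lasry--Lions theorem. On a rigid graphon, a regular game therefore has at most one equilibrium.

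\begin{remark}\label{rem:profile}
The uniqueness results of \cite{ACS} and \cite[Proposition 3.5]{LS} require, in our notation, that
\begin{equation}\label{eq:profile}
\int_I\big\langle c(\bar\Lambda\mu(u))-c(\bar\Lambda\mu'(u)),\mu_u-\mu'_u\big\rangle du\geq0\quad\text{for all }\mu,\mu' .
\end{equation}
On a connected graphon, Assumption~\ref{ass:LL} does not imply \eqref{eq:profile} unless $Pz$ is a.e.\ constant for every bounded $z$. Indeed, otherwise choose $z:I\to[-\frac12,\frac12]$ and $a\in\RR$ such that $S=\{Pz>a\}$ has measure in $(0,1)$. Take the terminal cost $\Psi(m(\sin))\sin x$, with $\Psi(y)=(y-a)_+^2$, and no running cost. If $\mu_{u,T}(\sin)=z(u)$ and $\mu'_{u,T}(\sin)=z(u)+s(\one_S-M\one_{S^c})(u)$, the integral in \eqref{eq:profile} is
$$s^2\int_S\Psi'(Pz)\,(P\one_S-MP\one_{S^c})\,du+o(s^2).$$
It is negative for $M$ large and then $s$ small.
\end{remark}

\paragraph{Quadratic games}
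All our counterexamples have the following form. Let $h:\RR^D\to\RR$ and $\varphi:\RR^D\to\RR^K$ be of class $C_b^2$, and let $F:\RR^K\to\RR$ be convex with bounded Lipschitz gradient. The \emph{quadratic game} $(h,\varphi,F)$ has dynamics $dX_t=\alpha_tdt+dW_t$, $X_0=0$, and payoff
$$J(m,\alpha)=-\EE\Big[\frac12\int_0^T|\alpha_t|^2dt+h(X_T)+\nabla F\big(m_T(\varphi)\big)\cdot\varphi(X_T)\Big].$$
The set $A$ is the closed ball of radius $\|\nabla h\|_\infty+\|\nabla F\|_\infty\|\nabla\varphi\|_\infty$ centered at the origin. The interaction cost is the derivative of the convex functional $m\mapsto F(m(\varphi))$, so Assumption~\ref{ass:LL} holds. For $w\in\RR^K$, put
\begin{equation}\label{eq:R}
R(w):=\frac{\EE\big[\varphi(W_T)\,e^{-h(W_T)-w\cdot\varphi(W_T)}\big]}{\EE\big[e^{-h(W_T)-w\cdot\varphi(W_T)}\big]} .
\end{equation}
Note that $R$ does not depend on $F$.

\begin{lemma}\label{lem:quad}
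In a quadratic game, the optimal control against a flow $m$ is unique. With $w=\nabla F(m_T(\varphi))$, the law of the optimal path has density proportional to $e^{-h(\omega_T)-w\cdot\varphi(\omega_T)}$ with respect to Wiener measure. The game is regular and has a symmetric equilibrium.
\end{lemma}
\begin{proof}
We use the Hopf--Cole transformation. Let $k=h+w\cdot\varphi$ and $U(t,x)=-\log\EE[e^{-k(x+W_{T-t})}]$. Then $\partial_tU+\frac12\Delta U=\frac12|\nabla U|^2$, $|\nabla U|\leq\|\nabla k\|_\infty$, and $\nabla^2U$ is bounded. It\^o's formula gives
$$-J(m,\alpha)=U(0,0)+\frac12\EE\int_0^T|\alpha_t+\nabla U(t,X_t)|^2dt .$$
The Lipschitz feedback $-\nabla U$ takes values in $A$, so it is the unique optimal control. By Girsanov's theorem, the optimal path has density $e^{U(0,0)-k(\omega_T)}$. This density is Lipschitz in $w$ on bounded sets, uniformly in $\omega$, and $w$ is a bounded Lipschitz function of $m_T$ for the total variation norm. Thus the game is regular. Finally, the bounded continuous map $y\mapsto R(\nabla F(y))$ has a fixed point by Brouwer's theorem, and this gives a symmetric equilibrium.
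\end{proof}

The next result allows us to choose the equilibrium first and the potential $F$ afterwards. Condition \eqref{eq:interp} is the interpolation condition of \cite{AM,THG}. We include the short construction.

\begin{proposition}[Construction of equilibria]\label{prop:build}
Fix $h$ and $\varphi$. Let $w:I\to\RR^K$ be bounded and Borel, and set $y:=P(R\circ w)$. Suppose that there are a bounded function $a:I\to\RR$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:interp}
a(v)-a(u)-w(u)\cdot\big(y(v)-y(u)\big)\geq\frac\varepsilon2|w(u)-w(v)|^2,\qquad u,v\in I .
\end{equation}
Then some quadratic game $(h,\varphi,F)$ has an equilibrium $\mu$ in which label $u$ faces the terminal cost $h+w(u)\cdot\varphi$. In particular $\mu_{u,T}(\varphi)=R(w(u))$.
\end{proposition}
\begin{proof}
Define the convex Lipschitz function
$$F_0(x):=\sup_{u\in I}\Big\{a(u)+w(u)\cdot(x-y(u))+\frac\varepsilon2|w(u)|^2\Big\}.$$
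At $x_v:=y(v)-\varepsilon w(v)$, the term with index $u$ equals
$$a(u)+w(u)\cdot(y(v)-y(u))+\frac\varepsilon2|w(u)-w(v)|^2-\frac\varepsilon2|w(v)|^2 .$$
By \eqref{eq:interp} it is largest for $u=v$, so $w(v)\in\partial F_0(x_v)$. The Moreau envelope
$$F(y):=\min_x\Big\{F_0(x)+\frac{|y-x|^2}{2\varepsilon}\Big\}$$
is convex, and its gradient is bounded and $\varepsilon^{-1}$-Lipschitz. For $y=y(v)$ the minimum is attained at $x_v$, whence $\nabla F(y(v))=w(v)$.

Let $\mu_u$ be the optimal flow for the terminal cost $h+w(u)\cdot\varphi$. By Lemma~\ref{lem:quad} the family $\mu$ is Borel and $\mu_{u,T}(\varphi)=R(w(u))$. Hence $m_{u,T}(\varphi)=y(u)$, and $\mu_u$ is the best response to $m_u$ for every $u$.
\end{proof}

\section{Symmetry breaking on smooth graphons}\label{sec:smooth}

We first show that smooth graphons which separate their labels are never rigid.

\begin{theorem}[Smooth graphons]\label{thm:smooth}
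Let $G\in C^2([0,1]^2)$. Suppose that the curve $u\mapsto p(u,\cdot)\in L^2(I)$ is injective and that its derivative vanishes nowhere. Then some quadratic game with $D=1$ has both a symmetric and a nonsymmetric equilibrium on $G$.
\end{theorem}

\begin{proof}
We build an equilibrium in which label $u$ steers its state close to the point $u$. The feature map $\varphi$ has two parts. A slowly varying part $\zeta$ lets each label be identified from its neighborhood. A rapidly oscillating part $q$ provides the incentives and is almost erased by $P$.

\emph{Step 1: the slow part.} An injective $C^1$ immersion of a compact interval is bi-Lipschitz. Hence $\|p(u,\cdot)-p(v,\cdot)\|_{L^2}\geq2c|u-v|$ for some $c>0$. The orthogonal projections onto polynomials of increasing degree converge to the identity uniformly on the compact set $\{\partial_up(u,\cdot):u\in I\}$. So there is a finite vector $\zeta$ of orthonormal polynomials such that $Y:=P\zeta$ satisfies
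\begin{equation}\label{eq:Y}
|Y(u)-Y(v)|\geq c|u-v|,\qquad u,v\in I .
\end{equation}
Extend $Y$ to a $C^2$ function on $I':=[-\frac12,\frac32]$, and fix $\eta>0$ with $\eta\|Y'\|_\infty\|\zeta'\|_\infty\leq\frac12$, the norms being taken on $I'$.

\emph{Step 2: the fast part.} Let $\Xi:\RR\to\RR^2$ be smooth, odd and $1$-periodic, with $|\Xi'|=1$. For instance, take the arclength parametrization of a suitable multiple of the figure eight $(\sin s,\sin2s)$. Then $\Xi$ has mean zero and vanishes at the integers. For $n\in\mathbb N$, put
$$q(x):=(1+x)\,\Xi'(nx),\qquad x\in I' .$$
We have $\|q'\|_\infty=O(n)$, and $|q(x)-q(u)|\geq|x-u|$ because $|q(x)|=1+x$. An integration by parts, in which the boundary terms vanish, gives
$$(Pq)'(u)=-\frac1n\int_0^1\partial_x\big[(1+x)\partial_up(u,x)\big]\,\Xi(nx)\,dx .$$
The functions $x\mapsto\partial_x[(1+x)\partial_up(u,x)]$ form a compact subset of $C(I)$, and $\Xi(n\,\cdot)$ tends weakly to zero. Hence $\|(Pq)'\|_\infty=o(1/n)$. We fix $n$ so that
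\begin{equation}\label{eq:q}
\|q'\|_\infty\|(Pq)'\|_\infty\leq\eta c^2/4 .
\end{equation}

\emph{Step 3: best responses.} Set
$$\varphi:=(\zeta,q),\qquad w_1:=(\eta Y,-q),\qquad h_1(x):=\frac12|q(x)|^2-\eta\int_0^xY(s)\cdot\zeta'(s)ds .$$
Let $M(u,x):=h_1(x)+w_1(u)\cdot\varphi(x)$. For $u\in I$ and $x\in I'$,
$$M(u,x)-M(u,u)=\frac12|q(x)-q(u)|^2+\eta\int_u^x\big(Y(u)-Y(s)\big)\cdot\zeta'(s)ds\geq\frac14|x-u|^2 .$$
We now compose $h_1$ and $\varphi$ with a smooth nondecreasing map $\RR\to I'$ that is the identity on $[-\frac14,\frac54]$ and has compactly supported derivative. We keep the same notation. Then $h_1,\varphi\in C_b^2(\RR)$, and
$$M(u,x)-M(u,u)\geq\tfrac14\min\big(|x-u|,\tfrac14\big)^2,\qquad u\in I,\ x\in\RR .$$
For $\beta>0$, take $h=\beta h_1$ and $w=\beta w_1$, and let $R$ be given by \eqref{eq:R}. The last bound shows that $R(w(u))\to\varphi(u)$ boundedly for every $u\in I$ as $\beta\to\infty$. Since $p$ and $\partial_up$ are bounded, $y=P(R\circ w)$ converges in $C^1(I)$ to $P\varphi=(Y,Pq)$. We fix $\beta$ so large that $y$ is not constant and
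\begin{equation}\label{eq:beta}
\|w_1'\|_\infty\|y'-(P\varphi)'\|_\infty\leq\eta c^2/4 .
\end{equation}

\emph{Step 4: the potential.} Let $a(u):=\int_0^uw(s)\cdot y'(s)ds$. The left-hand side of \eqref{eq:interp} is $\beta$ times
$$\int_u^v\big(w_1(s)-w_1(u)\big)\cdot y'(s)ds .$$
Write $y'=(Y',0)+(0,(Pq)')+(y'-(P\varphi)')$. The first term contributes $\frac\eta2|Y(v)-Y(u)|^2$ to the integral. By \eqref{eq:q} and \eqref{eq:beta}, each of the other two contributes at most $\frac18\eta c^2|u-v|^2$ in absolute value. By \eqref{eq:Y}, the integral is at least $\frac14\eta c^2|u-v|^2$. As $w$ is Lipschitz, \eqref{eq:interp} holds for small $\varepsilon$.

Proposition~\ref{prop:build} provides an equilibrium, which is not symmetric because $y$ is not constant. Lemma~\ref{lem:quad} provides a symmetric one.
\end{proof}

\begin{example}
The curve $u\mapsto p(u,\cdot)$ is an injective immersion as soon as the mean label of the neighbors, $u\mapsto\int_Iv\,p(u,v)dv$, has a nonvanishing derivative. For $G(u,v)=e^{-(u-v)^2}$, this derivative is twice the variance of $p(u,\cdot)$. For $G(u,v)=(1+uv)/2$, it equals $\frac13(2+u)^{-2}$. Both graphons are positive semidefinite, and neither is rigid.
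\end{example}

\section{Uniqueness on Green graphons}\label{sec:green}

The estimate $\|(Pq)'\|_\infty=o(1/n)$ can fail if the graphon has a corner on the diagonal. We now describe a class of graphons, containing such examples, for which the opposite conclusion holds.

\begin{definition}[Green graphon]
We call $G$ a Green graphon if $P=\int_0^\infty e^{-s}Q_s\,ds$ on $L^2(\lambda)$, where $(Q_s)_{s\geq0}$ is a measurable family of $\lambda$-symmetric Markov kernels on $I$ that forms a strongly continuous semigroup on $L^2(\lambda)$.
\end{definition}

\begin{theorem}[Green graphons]\label{thm:green}
Let $G$ be a connected Green graphon. In every game satisfying Assumption~\ref{ass:LL}, regular or not, every strict equilibrium is symmetric. In particular, $G$ is rigid.
\end{theorem}

\begin{proof}
Let $\mu$ be a strict equilibrium and $m_u=\bar\Lambda\mu(u)$. For a Markov kernel $Q$, put
$$[Q]:=\iint\langle c(m_u),\mu_v\rangle\,\lambda(du)Q(u,dv).$$
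By the symmetry of $Q_s$ and Assumption~\ref{ass:LL},
$$[P]-[Q_sP]=\frac12\iint\langle c(m_u)-c(m_v),m_u-m_v\rangle\,\lambda(du)Q_s(u,dv)\geq0 .$$
Since $P-e^{-s}Q_sP=\int_0^se^{-r}Q_r\,dr$, it follows that
\begin{equation}\label{eq:res}
\int_0^se^{-r}[Q_r]\,dr\geq(1-e^{-s})[P].
\end{equation}

We claim that $[Q_r]\to[\Id]$ as $r\to0$. By dominated convergence, it suffices to treat the contribution of one time $t$. For $\delta>0$, let $\omega_\delta(u)$ be the supremum of $|\int c_t(x,m_{u,t})(\rho-\mu_{u,t})(dx)|$ over all $\rho\in\cP(\RR^D)$ at bounded Lipschitz distance less than $\delta$ from $\mu_{u,t}$. As $c_t$ is bounded and continuous in $x$, the function $\omega_\delta$ is measurable and tends boundedly to zero with $\delta$. Partition $I$ into countably many Borel sets $S_i$ on each of which $u\mapsto\mu_{u,t}$ has diameter less than $\delta$. The contribution of time $t$ to $|[Q_r]-[\Id]|$ is at most
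$$\int\omega_\delta\,d\lambda+2\|c\|_\infty\sum_i\int_{S_i}Q_r\one_{S_i^c}\,d\lambda .$$
The sum tends to zero with $r$, by strong continuity and dominated convergence. Letting $\delta\to0$ proves the claim.

Dividing \eqref{eq:res} by $s$ and letting $s\to0$, we obtain
$$0\leq[\Id]-[P]=\frac12\iint\langle c(m_u)-c(m_v),\mu_u-\mu_v\rangle\,G(u,v)\,du\,dv .$$
By Lemma~\ref{lem:exchange}, the integrand is a.e.\ nonpositive, so it vanishes a.e. Strictness then gives $\mu_u=\mu_v$ for a.e.\ $(u,v)$ with $G(u,v)>0$. Since $G$ is connected, every set $\{u:\mu_{u,t}(\phi)>a\}$, with $\phi$ bounded and continuous, is null or conull. Countably many pairs $(t,\phi)$ determine a flow, so $\mu$ is symmetric.
\end{proof}

\begin{example}[Exponential graphon]
Let $G(u,v)=e^{-|u-v|}$. For continuous $\phi$, the function $g=\int_IG(\cdot,v)\phi(v)dv$ solves $g-g''=2\phi$, with $g'(0)=g(0)$ and $g'(1)=-g(1)$. The degree solves the same problem with $\phi=1$. Therefore $y=P\phi=g/\deg$ satisfies
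$$y-\frac{(\deg^2y')'}{2\deg}=\phi,\qquad y'(0)=y'(1)=0 .$$
Thus $P$ is the resolvent of a $\lambda$-symmetric reflecting diffusion on $[0,1]$, and $G$ is rigid.
\end{example}

\section{Translation-invariant graphons}\label{sec:torus}

In this section we identify $I$, by a measure-preserving Borel isomorphism, with the torus $\TT^d=(\RR/2\pi\ZZ)^d$ and its normalized Haar measure. We consider
$$G(u,v)=\gamma(u-v),$$
where the \emph{profile} $\gamma:\TT^d\to[0,1]$ is even and Borel, with positive mean. Its Fourier coefficients $\hat\gamma(k)$ are real, and $P$ is convolution with the density $p:=\gamma/\hat\gamma(0)$. We write $|x|$ for the distance from $x$ to $0$ in a torus.

\subsection{L\'evy exponents on the space of labels}

By a \emph{L\'evy exponent} on $\ZZ^r$ we mean the exponent of a symmetric L\'evy process on $\TT^r$, that is, a function
$$\psi(k)=k\cdot\Sigma k+\int_{\TT^r\setminus\{0\}}(1-\cos k\cdot x)\,\Pi(dx),$$
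where $\Sigma$ is positive semidefinite and $\Pi\geq0$ satisfies $\int|x|^2\Pi(dx)<\infty$. The zero function is allowed. The associated generator
$$\mathcal Lf(u)=\tr\big(\Sigma\nabla^2f(u)\big)+\frac12\int\big(f(u+x)+f(u-x)-2f(u)\big)\Pi(dx)$$
multiplies Fourier coefficients by $-\psi$. We have $\psi(k)\leq C|k|^2$, and $\sqrt\psi$ is subadditive by Minkowski's inequality. In particular, the zero set of $\psi$ is a subgroup.

Let $\Gamma\neq\{0\}$ be a subgroup of $\ZZ^d$. A basis $k_1,\dots,k_r$ identifies $\Gamma$ with $\ZZ^r$, and the resulting notion of a L\'evy exponent on $\Gamma$ does not depend on the basis. The map $\chi(u)=(k_1\cdot u,\dots,k_r\cdot u)$ is a homomorphism of $\TT^d$ onto $\TT^r$, whose kernel is the annihilator $\Gamma^\perp$. The image of $p(u)du$ under $\chi$ has a bounded even density $p_\Gamma$, and
\begin{equation}\label{eq:quot}
\hat p_\Gamma=\hat p|_\Gamma,\qquad P(f\circ\chi)=(p_\Gamma*f)\circ\chi .
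\end{equation}
Similarly, the restriction to $\Gamma$ of a L\'evy exponent on $\ZZ^d$ is a L\'evy exponent.

Let $\cE$ be the Banach space of even functions in $C^2(\TT^r)$, and let
$$\cO:=\Big\{f\in\cE:\ \inf_{x\neq0}\frac{f(x)-f(0)}{|x|^2}>0\Big\}.$$
This convex cone is open, since even functions have zero gradient at $0$. It contains $f_*(x):=\sum_i(1-\cos x_i)$, so its closure contains every $f\in\cE$ that attains its minimum at $0$.

\begin{lemma}\label{lem:alt}
Let $p$ be an even probability density on $\TT^r$. Suppose that there is no L\'evy exponent $\psi\not\equiv0$ for which $\hat p\psi$ is a L\'evy exponent. Then there is a cosine polynomial $f\in\cO$ with $-p*f\in\cO$.
\end{lemma}
\begin{proof}
Cosine polynomials are dense in $\cE$, so it suffices to find such an $f$ in $\cE$. Suppose that there is none. Then the subspace $\{(f,-p*f):f\in\cE\}$ is disjoint from the open convex set $\cO\times\cO$. By the Hahn--Banach theorem there are $\Phi_1,\Phi_2\in\cE^*$, not both zero and both nonnegative on $\overline\cO$, such that
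\begin{equation}\label{eq:HB}
\Phi_1(f)=\Phi_2(p*f),\qquad f\in\cE .
\end{equation}

We recall the classical argument, see \cite{Hunt}, showing that a functional $\Phi\in\cE^*$ which is nonnegative on $\overline\cO$ has the form $\Phi(f)=\mathcal Lf(0)$. It vanishes on constants. It is positive on functions vanishing near $0$, so it is given there by a symmetric Radon measure $\Pi$ on $\TT^r\setminus\{0\}$. Let $\tau_\delta$ be even smooth cutoffs with values in $[0,1]$, equal to $1$ near $0$ and supported in $\{|x|\leq\delta\}$. The inequality $\Phi((1-\tau_\delta)f_*)\leq\Phi(f_*)$ gives $\int|x|^2\Pi(dx)<\infty$. The functional $\Phi(f)-\int(f-f(0))d\Pi$ is continuous and vanishes on functions that are constant near $0$. It therefore vanishes on their closure $\{f\in\cE:\nabla^2f(0)=0\}$, and so equals $\tr(\Sigma\nabla^2f(0))$ for a symmetric matrix $\Sigma$. Testing with $\tau_\delta(x)(a\cdot x)^2$ and letting $\delta\to0$ gives $\Sigma\geq0$.

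Thus $\psi_i(k):=\Phi_i(1-\cos k\cdot x)$, $i=1,2$, are L\'evy exponents, and \eqref{eq:HB} gives $\psi_1=\hat p\psi_2$. It also gives $\Phi_2\neq0$, hence $\psi_2\not\equiv0$. This contradicts the assumption.
\end{proof}

\subsection{Characterization of rigidity}

We can now prove the main result.

\begin{theorem}[Translation-invariant graphons]\label{thm:torus}
The graphon $G(u,v)=\gamma(u-v)$ on $\TT^d$ is rigid if and only if the following condition holds.
\begin{itemize}
\item[{\rm(L)}] For every subgroup $\Gamma\neq\{0\}$ of $\ZZ^d$, there is a L\'evy exponent $\psi\not\equiv0$ on $\Gamma$ such that $\hat\gamma\psi$ is a L\'evy exponent on $\Gamma$, possibly zero.
\end{itemize}
If {\rm(L)} fails for a subgroup of rank $r$, then some quadratic game with $D=r$ has a continuum of nonsymmetric equilibria, in addition to its symmetric one.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that (L) fails for $\Gamma\simeq\ZZ^r$. Lemma~\ref{lem:alt} gives a finite sum $f(x)=\sum_kf_k\cos k\cdot x$ such that $f\in\cO$ and $-p_\Gamma*f\in\cO$. Let $\varrho_\beta$ be the probability density on $\TT^r$ proportional to $e^{-\beta f}$. It is even, and it converges weakly to $\delta_0$ as $\beta\to\infty$. Since $\cO$ is open, we can fix $\beta$ such that
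$$-g\in\cO,\qquad\text{where }g:=\varrho_\beta*p_\Gamma*f .$$

View functions on $\TT^r$ as periodic functions on $\RR^r$. Let $h$ be the logarithm of the density of $W_T$ modulo $2\pi\ZZ^r$, and set
$$\varphi(x):=(\cos k\cdot x,\ \sin k\cdot x)_k,\qquad w(u):=\beta\big(f_k\cos k\cdot\chi(u),\ f_k\sin k\cdot\chi(u)\big)_k .$$
Then $w(u)\cdot\varphi(x)=\beta f(x-\chi(u))$. By Lemma~\ref{lem:quad} and the choice of $h$, the optimal terminal state for the cost $h+w(u)\cdot\varphi$ has density $\varrho_\beta(\cdot-\chi(u))$ modulo $2\pi\ZZ^r$. Hence $R\circ w=(\varrho_\beta*\varphi)\circ\chi$. By \eqref{eq:quot}, $y=P(R\circ w)$ satisfies $w(u)\cdot y(v)=\beta g(\chi(v-u))$. Therefore, for some $c,\varepsilon>0$,
$$-w(u)\cdot\big(y(v)-y(u)\big)=\beta\big(g(0)-g(\chi(v-u))\big)\geq c|\chi(v-u)|^2\geq\frac\varepsilon2|w(u)-w(v)|^2 .$$
Proposition~\ref{prop:build} applies with $a=0$. In the resulting equilibrium $\mu$, the terminal density of label $u$ on $\TT^r$ has its unique maximum at $\chi(u)$, so $\mu$ is not symmetric. The translates $(\mu_{u+\theta})_u$ are equilibria as well, and they are distinct for distinct values of $\chi(\theta)$.

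\medskip
\emph{Sufficiency.} Assume (L). Let $\mu$ be an equilibrium of a regular game, and let $m_u=\bar\Lambda\mu(u)$.

\emph{Step 1: the equilibrium is Lipschitz in the label.} Choose a smooth function $p_0$ with $L\|p-p_0\|_{L^1}\leq\frac12$, and let $\omega(\theta):=\sup_u\|m_{u+\theta}-m_u\|<\infty$. By Definition~\ref{def:rigid}(ii), $\|\mu_{v+\theta}-\mu_v\|\leq L\omega(\theta)$ for a.e.\ $v$. Moreover,
$$m_{u+\theta}-m_u=\int\big(p_0(u+\theta-v)-p_0(u-v)\big)\mu_v\,dv+\int(p-p_0)(u-v)\,(\mu_{v+\theta}-\mu_v)\,dv .$$
It follows that $\omega(\theta)\leq\|\nabla p_0\|_\infty|\theta|+\frac12\omega(\theta)$, so $m$ is Lipschitz. By Definition~\ref{def:rigid}(ii) again, $\mu$ is Lipschitz on a conull set. After a modification on a null set, it is Lipschitz on $\TT^d$. Let $H$ be its group of periods, which is closed. We must show that $H=\TT^d$.

\emph{Step 2: a minimum and a maximum.} Put
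$$\Theta_0(\theta):=\int\langle c(m_u),\mu_{u+\theta}\rangle du,\qquad\Theta(\theta):=\frac{\Theta_0(\theta)+\Theta_0(-\theta)}2,\qquad V:=p*\Theta .$$
Since $p*\Theta_0(\theta)=\int\langle c(m_u),m_{u+\theta}\rangle du$ and $p$ is even, translation invariance gives
\begin{align*}
\Theta(\theta)-\Theta(0)&=-\frac12\int\langle c(m_{u+\theta})-c(m_u),\mu_{u+\theta}-\mu_u\rangle du,\\
V(\theta)-V(0)&=-\frac12\int\langle c(m_{u+\theta})-c(m_u),m_{u+\theta}-m_u\rangle du .
\end{align*}
We apply Lemma~\ref{lem:exchange} and strictness to the first line, and Assumption~\ref{ass:LL} to the second. This yields
\begin{equation}\label{eq:minmax}
\Theta(\theta)>\Theta(0)\quad\text{for }\theta\notin H,\qquad V(\theta)\leq V(0)\quad\text{for all }\theta .
\end{equation}
Next, for $\theta,x,x'\in\TT^d$,
$$\Theta_0(\theta+x+x')-\Theta_0(\theta+x)-\Theta_0(\theta+x')+\Theta_0(\theta)=\int\langle c(m_{u-x})-c(m_u),\mu_{u+\theta+x'}-\mu_{u+\theta}\rangle du .$$
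By Step 1 and Definition~\ref{def:rigid}(i), this is $O(|x||x'|)$ uniformly in $\theta$. Thus the continuous function $\Theta$ has bounded second derivatives in the sense of distributions, that is, $\Theta\in C^{1,1}$. The convolution of an $L^1$ function with an $L^\infty$ function is continuous, so $V\in C^2$.

\emph{Step 3: use of condition {\rm(L)}.} Suppose that $H\neq\TT^d$. Then $\Gamma:=H^\perp$ is not $\{0\}$, and $H=\Gamma^\perp$. The maps $\mu,m,\Theta,V$ are $H$-periodic, so we may regard them as maps on $\TT^r$. On this torus $\mu$ has no nonzero period, $\Theta\in C^{1,1}$, $V\in C^2$, $m=p_\Gamma*\mu$ and $V=p_\Gamma*\Theta$.

By (L), there are L\'evy exponents $\psi_2\not\equiv0$ and $\psi_1=\hat p_\Gamma\psi_2$. Denote their generators by $\mathcal L_2$ and $\mathcal L_1$, and the L\'evy measure of $\psi_1$ by $\Pi_1$. The Riemann--Lebesgue lemma gives $\psi_1(k)=o(|k|^2)$, so $\mathcal L_1$ has no second-order part. Hence $\mathcal L_1\Theta$ and $\mathcal L_2V$ are both well defined and continuous. They have the same Fourier coefficients, so they are equal. Evaluating at $0$ and using \eqref{eq:minmax}, we get
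$$\int\big(\Theta(x)-\Theta(0)\big)\Pi_1(dx)=\mathcal L_2V(0)\leq0 .$$
The integrand is strictly positive for $x\neq0$. Thus $\Pi_1=0$ and $\psi_1\equiv0$.

Consequently, $\hat p_\Gamma$ vanishes outside $\{\psi_2=0\}$, which is a proper subgroup of $\ZZ^r$. Any nonzero element of the annihilator of this subgroup is a period of $p_\Gamma$, hence of $m$, and hence of $\mu$ by Definition~\ref{def:rigid}(ii). This is a contradiction.
\end{proof}

Condition (L) can be decided for many standard profiles.

\begin{corollary}\label{cor:torus}
Let $\gamma$ be a profile on $\TT^d$ that is not a.e.\ constant.\\
(i) If $d=1$ and $\gamma$ is convex on $(0,2\pi)$, then $G$ is rigid.\\
(ii) The graphon $G$ is not rigid in each of the following cases:
\begin{itemize}
\item[(a)] $\hat\gamma(k)<0$ for some $k$;
\item[(b)] $|k|^2\hat\gamma(k)\to0$ as $|k|\to\infty$, which holds in particular if $\gamma\in C^2(\TT^d)$;
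\item[(c)] the support of $\hat\gamma$ contains two linearly independent vectors.
\end{itemize}
\end{corollary}

\begin{proof}
(i) We argue as for P\'olya's criterion \cite{Polya}. Since $\gamma$ is bounded and convex, $x\gamma'(x)$ is bounded near $0$, and similarly near $2\pi$. Two integrations by parts give
$$k^2\hat\gamma(k)=\frac1{2\pi}\int_{(0,2\pi)}(1-\cos kx)\,\gamma''(dx).$$
This is a L\'evy exponent, because $\gamma''\geq0$ and the integral is finite for $k=1$. So (L) holds with the restrictions of $\psi(k)=k^2$.

(ii) In case (a), take $\Gamma=\ZZ k$. If $\hat\gamma\psi\geq0$, then $\psi(k)=0$, so $\psi$ vanishes on $\Gamma$. Thus (L) fails.

In cases (b) and (c), let $\Gamma\simeq\ZZ^r$ be generated by the support of $\hat\gamma$. Suppose that $\psi_2\not\equiv0$ and $\psi_1=\hat p_\Gamma\psi_2$ are L\'evy exponents. The proper subgroup $Z=\{\psi_2=0\}$ cannot contain the support of $\hat p_\Gamma$, so $\psi_1(k_0)>0$ for some $k_0$. By the subadditivity of $\sqrt{\psi_1}$,
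\begin{equation}\label{eq:lower}
\psi_1(k)+\psi_1(k+k_0)\geq\tfrac12\psi_1(k_0)>0,\qquad k\in\ZZ^r .
\end{equation}
In case (b) this contradicts $\psi_1(k)\leq C|k|^2|\hat p_\Gamma(k)|\to0$.

In case (c) we have $r\geq2$. The numbers $\hat p_\Gamma(k)\one_{k\notin Z}$ are nonnegative. They are the Fourier coefficients of a bounded function, namely $p_\Gamma$ minus its average over translations by $Z^\perp$. Evaluating the Fej\'er means of this function at $0$ shows that they are summable. Hence $\sum_k\psi_1(k)/(1+|k|^2)<\infty$. Together with \eqref{eq:lower}, this gives $\sum_{k\in\ZZ^r}(1+|k|^2)^{-1}<\infty$, which is false for $r\geq2$.
\end{proof}

For example, on the circle the tent profiles $(1-|x|/a)_+$, $0<a\leq\pi$, are rigid, and the wrapped Gaussian profiles are not. The next example shows that the exponent $2$ in case (b) is sharp.

\begin{example}[Mat\'ern graphons]
For $s>\frac12$, let $p$ be the density on the circle with $\hat p(k)=(1+k^2)^{-s}$. It is a continuous mixture of wrapped Gaussian densities, so a small multiple of it is a profile. If $s\leq1$, then $\psi(k)=(1+k^2)^s-1$ is the exponent of a subordinated Brownian motion, and $\hat p\psi=1-\hat p$ is the exponent of a compound Poisson process. Hence (L) holds. If $s>1$, case (b) applies. The graphon is therefore rigid if and only if $s\leq1$.
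\end{example}

\begin{remark}
The construction in the proof of Theorem~\ref{thm:torus} only uses a cosine polynomial $f\in\cO$ with $-p_\Gamma*f\in\cO$. This property survives small $L^1$ perturbations of $\gamma$. Together with case (b), this shows that the rigid profiles form a closed nowhere dense subset of the set of profiles, for the $L^1$ distance.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that, for identical players, the Lasry--Lions uniqueness theorem survives on some networks and fails on others. For regular games on translation-invariant graphons, the dividing line is condition (L). For other graphons, the Green property together with connectedness is sufficient for rigidity, and $C^2$ smoothness together with an embedded curve of rows rules it out.

Several questions remain open. We have no characterization of rigidity for an arbitrary measurable graphon. Our proof that (L) is sufficient uses the regularity of the game, whereas Theorem~\ref{thm:green} does not. Finally, the costs in our counterexamples are built from the graphon. It would be useful to know when symmetry breaks for a prescribed cost, such as a nonlinear congestion cost.

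\end{document}
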